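# Nearly Minimax Non-Parametric Function Estimation with Positivity Constraints on Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet shrinkage gives one estimator that is as smooth as the unknown function and nearly minimax for a whole scale of classes and losses. We ask whether a monotone, convex or $k$-monotone estimator can do the same. On an interval the answer is yes for every $k\ge1$. Given $m>k$, we construct a $C^\infty$, $k$-monotone regression estimator which, with probability tending to one, is as smooth as the $k$-monotone truth in every $B^s_{pq}$ with $1/p<s<m$. It attains the rates of universal thresholding over all these classes, for the function and for its derivatives. The construction is not an efficient algorithm. In $d\ge2$ variables the answer is no. There are two Besov balls, one with $p<2(d-1)/(d+4k+4)$, and two losses, such that every $k$-monotone estimator misses one of the two thresholding rates by a power of the sample size.

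*Mathematics Subject Classification:* Primary 62G08; Secondary 62G07, 62G20, 41A29, 46E35

*Key Words and Phrases:* shape constraint, $k$-monotone function, adaptive estimation, derivative estimation, Besov space, Triebel–Lizorkin space

## 1 Introduction

The aim of this paper is to decide whether an estimator can be forced to be monotone or convex without giving up the optimality of wavelet shrinkage. That optimality is simultaneous. With high probability, one thresholding estimator is as smooth as the unknown function $f$ in a whole scale of spaces [Donoho (1995)]. It is also nearly minimax for all Besov classes and losses in that scale [Donoho *et al.* (1995)], [Delyon *et al.* (1996)].

[Dechevsky *et al.* (1999)] posed the problem of keeping such rates under order constraints, with isotonic regression and smooth monotone density estimation as the motivating examples. They solved it for constant bounds on $f$ by truncating and mollifying, and later for variable bounds [Dechevsky *et al.* (2009)]. As they point out, the proof rests on the lattice property of $L_p$ and does not reach losses that involve derivatives. It does not cover constraints on derivatives either.

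Two partial solutions are elementary. If the loss is fixed, projection in that norm at most doubles the error (cf. [Mammen *et al.* (2001)]). If the class is fixed, one can pick a function of that class and shape from a multiresolution confidence region (cf. [Davies *et al.* (2009)]). Further, monotone rearrangement contracts all $L_p$ distances and the convex minorant contracts the uniform distance [Chen *et al.* (2021)]. Smooth monotone estimators are analysed under fixed smoothness assumptions in [Mammen (1991)] and [Durot *et al.* (2014)], and $k$-monotone splines that are optimal over a Hölder class are given in [Lebair *et al.* (2018)].

The difficulty arises when neither the class nor the loss is fixed, because different classes select different functions from the confidence region. We know of no earlier solution, even for monotone functions. Approximation theory does not suggest that one exists: the usual Jackson estimates fail for constraints of high order [Kopotun *et al.* (2011)].

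We show that in one variable the region contains, after enlargement by a constant factor, a function of the required shape that is smoothest in all senses at once. In several variables we show that the simultaneous rates cannot be attained.

**Definition 1.** Fix integers $1\le k<m$. Let $\mathcal C_k$ be the cone of continuous functions on $[0,1]$ with $f^{(k)}\ge0$ on $(0,1)$ in the sense of distributions. Thus $k=1$ means non-decreasing and $k=2$ means convex. Put
$$\|u\|_*=\sup_{J\subset[0,1]}|J|^{-1/2}\Big|\int_Ju\Big|,$$
where $J$ runs over intervals. Let $E_n(f;x,t)$ be the error of best uniform approximation of $f$ on $[x-t,x+t]\cap[0,1]$ by polynomials $\pi$ of degree $<n$, and write $E=E_m$. Define $E^+$ in the same way as $E$, but requiring $\pi^{(k)}\ge0$ on that interval.

The method is as follows. We show that where the data do not force $f^{(k)}$ to be concentrated, some function compatible with the data has mass spread out. This can be arranged at all such places together. The spare mass then lets us mollify $f^{(k)}$ and restore its local moments without losing positivity.

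Section 2 states the general result and Section 3 its statistical consequences, together with the negative result. Proofs are in Section 4 and remarks in Section 5. Notation and auxiliary lemmas are collected in Appendix 0.

## 2 A general result about constrained estimation

Call a space $W$ on $[0,1]$ *admissible* if it is

- $B^s_{pq}$ with $0<p,q\le\infty$ and $1/p<s<m$, or
- $F^s_{pq}$ with $1<p<\infty$, $1<q\le\infty$ and $\max\{1/p,1/q\}<s<m$.

**Theorem 2.1.** *Let $\varepsilon>0$ and let $\mathcal F\subset\mathcal C_k$ be a non-empty set with $\|f-f'\|_*\le\varepsilon$ for all $f,f'\in\mathcal F$. Put*
$$b(x,t)=\inf_{f\in\mathcal F}E^+(f;x,t),\qquad \Omega(x,t)=\varepsilon t^m+\sup_{\tau\ge t}(t/\tau)^m\,b(x,\tau).$$
*Then there is $f^+\in\mathcal C_k\cap C^\infty[0,1]$ such that*
$$\|f^+-f\|_*\le C\varepsilon\qquad(f\in\mathcal F),\tag{1}$$
$$E(f^+;x,t)\le C\,\Omega(x,t)\qquad(0\le x\le1,\ 0<t\le1),\tag{2}$$
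$$\|f^+\|_W\le C_W\inf_{f\in\mathcal F}\|f\|_W\qquad(W\text{ admissible}).\tag{3}$$
*The constant $C$ depends only on $k,m$, and $C_W$ only on $k,m,W$.*

**Remark 1.** Inequality (2) replaces the property that thresholding shrinks every wavelet coefficient. At each location and scale, $f^+$ competes with whichever member of $\mathcal F$ is smoothest there.

The passage from (2) to (3) uses the next lemma. The spaces $Y$ are defined in Appendix 0.

**Lemma 2.1.** *If $W$ is admissible and $f\in\mathcal C_k$, then $\|(2^{js}E^+(f;\cdot,2^{-j}))_{j\ge0}\|_Y\le C_W\|f\|_W$.*

For monotone functions, positivity of the function itself can be kept too.

**Lemma 2.2.** *If $k=1$ and all members of $\mathcal F$ are non-negative, there is a non-negative $f^+\in\mathcal C_1\cap C^\infty[0,1]$ satisfying (1), and satisfying (3) for all admissible Besov spaces.*

## 3 Applications

Put $\varepsilon_N=(\log N/N)^{1/2}$. For a class $B^s_{pq}$ with $s>d/p$ and a loss $B^\sigma_{p_11}$ with $\sigma\ge0$, $1\le p_1\le\infty$, put
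$$\theta=\min\Big\{\frac{s-\sigma}{s+d/2},\ \frac{s-\sigma-d/p+d/p_1}{s-d/p+d/2}\Big\}.\tag{4}$$
We always assume $\theta>0$. The pair is *critical* if $p_1(2\sigma+d)=p(2s+d)<\infty$. The loss $B^\sigma_{p_11}$ dominates the loss $W^\sigma_{p_1}$, which is $L_{p_1}$ for $\sigma=0$.

### 3.1 Non-parametric regression

Let $y_i=f(i/N)+\xi_i$, $i=1,\dots,N$, with independent standard normal errors.

**Corollary 3.1.** *There is an estimator $\hat f^+$ with values in $\mathcal C_k\cap C^\infty[0,1]$, depending only on $k$, $m$ and the data, with the following property. If $f\in\mathcal C_k$ and $N\ge N_0(k,\|f\|_\infty)$, then on one event of probability at least $1-2/N$:*

*(a) $\|\hat f^+\|_W\le C_W\|f\|_W$ for every admissible $W$;*

*(b) for all $0<p\le\infty$, $1/p<s<m$, $L\ge\max\{\|f\|_{B^s_{p\infty}},\varepsilon_N\}$ and all $\sigma,p_1$ as above with $d=1$,*
$$\|\hat f^+-f\|_{B^\sigma_{p_11}}\le C\,L^{1-\theta}\varepsilon_N^{\theta}.$$
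*Here $C=C(k,m,s,p,\sigma,p_1)$. For critical pairs there is an extra factor $\log(eL/\varepsilon_N)$.*

### 3.2 Monotone density estimation

**Corollary 3.2.** *Let $N$ i.i.d. observations have a continuous non-decreasing density $f$ on $[0,1]$, bounded by a known $B$. There is an estimator whose values are $C^\infty$ non-decreasing probability densities and which satisfies the conclusions of Corollary 3.1 for Besov spaces. The constants and $N_0$ now depend on $B$.*

Non-increasing densities are handled by reflection.

### 3.3 Asymptotic-minimax optimality of constrained estimation

The rates in (b) are those of universal thresholding. They are within logarithmic factors of the unconstrained minimax rates [Donoho *et al.* (1995)]. If $s>k+1/p$, a Besov ball contains a smaller ball, centred at a multiple of $x^k$, that lies inside $\mathcal C_k$. So in that range the rates are also nearly minimax for the constrained class.

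In several variables there is no such estimator. Consider the white noise model $dY=f\,dt+N^{-1/2}dW$ on $[-1,1]^d$.

**Theorem 3.1.** *Let $d\ge2$, $k\ge1$ and $0<p<2(d-1)/(d+4k+4)$. There are $s_1>d/p$, $p_1\in(1,2)$ and $\gamma>0$ such that the following holds for the classes and losses*
$$W_1=B^{s_1}_{p\infty},\quad X_1=B^{(d-1)/p_1}_{p_11};\qquad W_2=B^{2k+2}_{\infty\infty},\quad X_2=W^1_\infty,$$
*with exponents $\theta_1,\theta_2$ given by (4).*

*(a) One soft-thresholding estimator has $X_i$-error $O(\varepsilon_N^{\theta_i})$ with probability tending to one, uniformly on the unit ball of $W_i$, for $i=1,2$.*

*(b) For large $N$ there are smooth functions $f_i$ in the unit ball of $W_i$, $k$-monotone in every variable and convex if $k=2$, such that every estimator $\hat f$ whose values are $k$-monotone in the last variable satisfies*
$$\max_{i=1,2}\ P_{f_i}\big(\|\hat f-f_i\|_{X_i}>N^\gamma\varepsilon_N^{\theta_i}\big)\ge1/3.$$

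**Remark 2.** The cases $k=1,2$ cover multivariate isotonic and convex estimation. For $k=1$ the value $p=1$ is allowed when $d\ge11$, and every $p<2$ is allowed when $d$ is large enough. Either rate alone can be attained with the correct shape, by projecting the estimator in (a).

## 4 Proofs

### 4.1 Preliminary lemmata

*Proof of Lemma 0.1.* Write $\psi=\phi^{(k)}$ and translate so that $z=0$. Let $\mathcal I(v)=\iint_{U^2}|v(x)-v(y)||x-y|^{-3/2}$.

(a) This is the fractional Hardy inequality. Let $\mu_j$ be the mean of $|\psi|$ over $U_j=U\cap[-2^{-j}|U|,2^{-j}|U|]$. Then $|\mu_{j+1}-\mu_j|\le C|U_j|^{-2}\iint_{U_j^2}|\psi(x)-\psi(y)|$. By telescoping, the integral is at most
$$C\sum_j|U_j|^{1/2}\mu_j\le C|U|^{1/2}\mu_0+C\sum_j|U_j|^{-3/2}\iint_{U_j^2}|\psi(x)-\psi(y)|\le C\|\phi\|_U.$$
For the two consequences, take $z\in J$, and then $z$ equal to each endpoint of $U$.

(b) If $\int_U\psi=0$, then $\int_U|\psi|\le|U|^{-1}\iint_{U^2}|\psi(x)-\psi(y)|\le|U|^{1/2}[\phi]_U$. In general, choose $\pi^{(k)}$ equal to the mean of $\psi$ and match the lower derivatives at $z$.

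(c), (d) For $v\in C^1(U)$ we have
$$\mathcal I(v)\le C\int_U\big(|v||x|^{-1/2}+|v'||x|^{1/2}\big)\,dx.\tag{5}$$
Indeed, where $|x-y|\ge\frac12\max\{|x|,|y|\}$ use $|v(x)|+|v(y)|$. Elsewhere use $|\int_x^y|v'(t)|dt|$ and note that $|x-y|\le|t|$. Taking the origin in $J$ gives (d).

For (c), write $(\kappa\phi)^{(k)}=\kappa\psi+v$ and put $G(x)=x^{-1}\int_0^x|\psi|$. Flatness gives $|v|\le CG$ and $|v'|\le C(G+|\psi|)/|x|$. Since $\int G|x|^{-1/2}\le2\int|\psi||x|^{-1/2}$, the term $v$ is controlled by (5) and (a). Finally $|\kappa(x)-\kappa(y)|\le C\min\{1,|x-y|/|x|\}$, so $\mathcal I(\kappa\psi)\le C\mathcal I(\psi)+C\int|\psi||x|^{-1/2}$. □

*Proof of Lemma 0.2.* The Haar coefficients of $u$ are at most $\sqrt2\|u\|_*$ in modulus. The coefficient of $\psi=\phi^{(k)}$ on a dyadic interval $Q$ is at most $|Q|^{-3/2}\iint_{Q^2}|\psi(x)-\psi(y)|$, and these sum to at most $C\|\phi\|$. This proves the first assertion.

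Conversely, fix $\psi_0,\dots,\psi_{k-1}\in\mathcal D$ biorthogonal to $1,\dots,x^{k-1}$, and choose $\pi$ with $\int(u-\pi)\psi_j=0$ for all $j$. For $\psi\in\mathcal D$, the function $\psi-\sum_j(\int x^j\psi)\psi_j$ is the $k$-th derivative of an element of $\mathcal D$. Hence $|\int(u-\pi)\psi|\le C(\mathcal I(\psi)+\|\psi\|_1)$. Apply this to mollifications of $1_J$, for which the right side is at most $C|J|^{1/2}$. □

*Proof of Lemma 0.3.* The parent of $Q$ fails the defining inequality, so $10|Q|\le h\le22|Q|$ on $\bar Q$. The size assertions follow. Each $3Q$ therefore meets boundedly many others, and a greedy colouring gives the subfamilies. □

*Proof of Lemma 0.4.* Let $u_j$ be the vector of the $O(2^{jd})$ coefficients at level $j$. Then $\|u_j\|_\infty\le\varepsilon$ and $\|u_j\|_p\le CL2^{-j(s+d/2-d/p)}$. We must bound $\sum_j2^{j(\sigma+d/2-d/p_1)}\|u_j\|_{p_1}$. Define $j_0\le j_1$ by $\varepsilon2^{j_0(s+d/2)}=\varepsilon2^{j_1(s+d/2-d/p)}=L$.

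For $j\le j_0$ use the bound on $\|u_j\|_\infty$. If $p_1\le p$, use Hölder's inequality for $j>j_0$. If $p_1>p$, use $\|u_j\|_{p_1}\le\varepsilon^{1-p/p_1}\|u_j\|_p^{p/p_1}$ for $j_0<j\le j_1$, and $\|u_j\|_{p_1}\le\|u_j\|_p$ for $j>j_1$. The resulting series are geometric, and their values at $j_0$ and $j_1$ give the two exponents in (4). The middle series is constant exactly in the critical case. □

### 4.2 Proofs of main results

*Proof of Lemma 2.1.* Suppose $|f-\pi|\le e$ on an interval $J$, with $\deg\pi<m$. Testing $f^{(k)}\ge0$ against a bump, and adding a multiple of a $k$-th power to $\pi$, gives
$$\max_J\pi^{(k)}\ge-Ce|J|^{-k},\qquad E^+(f;J)\le e+|J|^k\max_J(\pi^{(k)})_-.\tag{6}$$
In particular $E^+\le CE_{k+1}$, which settles the case $s<k+1$ by (A).

If $f^{(k)}$ is continuous, add the error to its best approximant and integrate $k$ times. This gives $E^+(f;x,t)\le Ct^kE_{m-k}(f^{(k)};x,t)$. Applying (A) to $f^{(k)}$ settles the remaining Triebel–Lizorkin cases, and the Besov case $s>k+1/p$.

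There remains $W=B^s_{pq}$ with $\beta=s-k-1/p\le0$. We use the counting of zeros that underlies the boundedness of $f\mapsto|f|$ for $s<1+1/p$ [Bourdaud *et al.* (1991)]. For dyadic $Q$ let $Q^*=3Q\cap[0,1]$, let $P_Q$ be the $k$-th derivative of the best approximant to $f$ on $Q^*$, and put
$$c_Q=|Q|^{-k}E(f;Q^*),\qquad e(P,J)=\big(\max_J|P|-2\min_J|P|\big)_+,\qquad e_Q=e(P_Q,Q^*).$$
Let $\gamma_j$ and $\alpha_j$ be $2^{j\beta}$ times the $\ell_p$-norms of $(c_Q)$ and $(e_Q)$ over $|Q|=2^{-j}$. By (A), $\|(\gamma_j)\|_{\ell_q}\le C\|f\|_W$. If $P_Q$ takes a negative value on $Q^*$, then $\min_{Q^*}|P_Q|\le Cc_Q$ by (6). Hence $E^+(f;Q^*)\le C|Q|^k(c_Q+e_Q)$, and it suffices to bound $(\alpha_j)$.

Let $Q$ lie $n$ generations below a dyadic interval $R$. Then $|P_Q-P_R|\le C_nc_R$ on $Q^*$, so $e_Q\le e(P_R,Q^*)+C_nc_R$. The term $e(P_R,Q^*)$ vanishes unless $P_R$ has a complex zero within $C|Q|$ of $Q$. For given $R$ it is therefore non-zero for at most $C$ intervals $Q$, with $C$ independent of $n$.

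For such a $Q$, both $e(P_R,Q^*)$ and $\min_{Q^*}|P_R|$ are at most the oscillation of $P_R$ on $Q^*$, which is at most $C2^{-n}\max_{R^*}|P_R|$. For large $n$ the bound on the minimum gives $\max_{R^*}|P_R|\le2e_R$. Thus
$$\alpha_{j+n}\le C2^{-n}\alpha_j+C_n\gamma_j.$$
Fix $n$ with $C2^{-n}\le\frac12$. Since $\alpha_j\le C\|f\|_\infty$ for $j<n$, iteration gives $\|(\alpha_j)\|_{\ell_q}\le C\|f\|_W$. □

*Proof of Theorem 2.1.* By homogeneity take $\varepsilon=1$. If some $f\in\mathcal F$ has $\|f\|_\infty\le1$, then $f^+=0$ works, so assume there is none.

Fix $f_0\in\mathcal F$ and put $g_0=f_0^{(k)}$. Let $\mathcal B$ be the set of non-negative Radon measures $g$ on $(0,1)$ with $|\langle g-g_0,\phi\rangle|\le\|\phi\|$ for all $\phi\in\mathcal D$. By Lemma 0.2,
$$|\langle g-f^{(k)},\phi\rangle|\le C\|\phi\|\qquad(g\in\mathcal B,\ f\in\mathcal F,\ \phi\in\mathcal D).\tag{7}$$

**Step 1: where mass can be spread.** Put $A=2k+2$ and fix $g\in\mathcal B$. Call $J=[x-r,x+r]$ *light* if $AJ\subset(0,1)$ and $g(AJ)\le r^{1/2-k}$. Call it *loose* if it is light and
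$$g(J)\max_J\phi\le K\big(\langle g,\phi\rangle+\|\phi\|\big)\qquad(\phi\in\mathcal D_+).$$
Subintervals of loose intervals are loose. We claim that, for a large enough $K=K(k,m)$,
$$J\text{ light and not loose}\ \Longrightarrow\ r^{k-1}g(J)\le C\,b(x,Ar).\tag{8}$$
The constants in the following argument do not depend on $K$.

Let $\phi$ violate the inequality and put $M=\max_J\phi$. Then $r^{k-1/2}\|\phi\|<M/K$. Let $T$ be the Taylor polynomial of $\phi$ at $x$ of degree $k-1$. By Lemma 0.1(a),
$$|\phi-T|\le e:=Cr^{k-1/2}\|\phi\|\le M/8\quad\text{on }AJ.$$
So $\max_J|T|\asymp M$, and $\phi\ge M/4$ on an interval $J'\subset J$ of length $cr$.

Since $T$ has fewer than $k$ zeros, for some $\lambda\in\{2,4,\dots,2k\}$ it has no complex zero $z$ with $\lambda-1<|z-x|/r<\lambda+1$. Let $Z(y)=\pm\prod(y-z)/r$, the product being over the zeros with $|z-x|\le(\lambda-1)r$. This is a real polynomial with $\max_J|Z|\asymp1$, and $|Z|\ge1$ outside $\lambda J$. The zeros of $T/Z$ are at distance at least $r$ from $\lambda J$. Hence, for the right choice of sign, $T/Z\asymp M$ on $\lambda J$.

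Take a smooth $\kappa$ with $0\le\kappa\le1$ which vanishes on $\lambda J$, equals $1$ outside $(\lambda+1)J$, and has derivatives $O(r^{-j})$. Put
$$\Psi=T/Z+\kappa(\phi-T)/Z.$$
Outside $(\lambda+1)J$ this equals $\phi/Z$, so $\Psi\in\mathcal D$. The function $\kappa/Z$ satisfies the hypothesis of Lemma 0.1(c) at $x$, and $(T/Z)^{(k)}=0$. So $\|\Psi\|\le C\|\phi\|$.

On $\lambda J$ we have $\Psi\asymp M$. Outside $\lambda J$ we have $\Psi=(\phi-(1-\kappa)(\phi-T))/Z$. Therefore
$$cM1_J-\phi-e1_{AJ}\le\Psi\le\phi+CM1_{(A-1)J}.$$
Integrate the left inequality against $g$ and the right one against $f^{(k)}$, for $f\in\mathcal F$. Using (7) and $e\,g(AJ)\le C\|\phi\|$, we get
$$Mg(J)\le C\big(\langle g,\phi\rangle+\|\phi\|+Mf^{(k)}((A-1)J)\big).$$

Let $\pi$ attain $E^+(f;x,Ar)$. For a bump $\omega$ of scale $r$ supported in $AJ$, we have $|\langle f^{(k)}-\pi^{(k)},\omega\rangle|\le Cr^{1-k}E^+(f;x,Ar)$. Use one bump that majorizes $1_{(A-1)J}$ and one supported in $J'$. Equivalence of norms for the non-negative polynomial $\pi^{(k)}$ gives
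$$f^{(k)}((A-1)J)\le Cf^{(k)}(J')+Cr^{1-k}E^+(f;x,Ar).$$
Also $Mf^{(k)}(J')\le4\langle f^{(k)},\phi\rangle\le4\langle g,\phi\rangle+C\|\phi\|$. Altogether,
$$Mg(J)\le C'\big(\langle g,\phi\rangle+\|\phi\|\big)+CMr^{1-k}E^+(f;x,Ar).$$
For $K\ge2C'$ the first term is less than $Mg(J)/2$. This proves (8).

**Step 2: all loose intervals at once.** Define a local bandwidth, in the spirit of [Lepski *et al.* (1997)], by
$$\varrho(x)=\sup\{r\in(0,1]:\ b(x,r)<r^{-1/2}\}.$$
The defining inequality passes to subintervals, so $\varrho$ is $1$-Lipschitz. It is positive on $[0,1]$ because $b$ is bounded. With $c_0=1/(600A)$, put
$$h_g(x)=\min\big\{c_0\varrho(x),\ \sup\{r:[x-r,x+r]\text{ is loose for }g\}\big\}.$$
This function is also $1$-Lipschitz.

On compact subsets of $(0,1)$, $h_g$ is bounded below uniformly in $g\in\mathcal B$. Indeed, the masses of such sets are uniformly bounded, and the oscillation of $\phi\in\mathcal D$ on $J$ is at most $C|J|^{1/2}\|\phi\|$. So all short enough intervals are loose.

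Let $\mathcal Q_g$ be the partition given by Lemma 0.3 for $h_g$. For $Q\in\mathcal Q_g$, the interval $\bar Q$ is loose and $3Q\subset(0,1)$. We claim
$$\sum_{Q\in\mathcal Q_g}g(Q)\max_{\bar Q}\phi\le C\big(\langle g,\phi\rangle+\|\phi\|\big)\qquad(\phi\in\mathcal D_+).\tag{9}$$

It suffices to sum over a subfamily with disjoint $3Q$. Write $M=\max_{\bar Q}\phi$ and let $C_1$ be a large constant. If $M\le C_1\min_{\bar Q}\phi$, the term is at most $C_1\int_Q\phi\,dg$. If $M\le C_1|3Q|^{k-1/2}[\phi]_{3Q}$, the term is at most $C[\phi]_{3Q}$. Both kinds of terms sum as required. Let $Q_1<\dots<Q_n$ be the remaining intervals.

On each of their triples, Lemma 0.1(b) gives a polynomial of degree $\le k$ within $M/C_1$ of $\phi$. By equivalence of norms, $\phi\ge cM$ somewhere in each outer third of the triple, while $\phi<M/C_1$ somewhere in the middle third. For $k=1$ and large $C_1$ this is impossible, and (9) follows. For $k\ge2$ it shows that $\phi'$ vanishes in each triple.

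Let $J$ be the convex hull of $k$ consecutive triples. By Rolle's theorem, each of $\phi',\dots,\phi^{(k-1)}$ vanishes somewhere in $J$. Moreover $\min_J\phi\le\frac12\max_J\phi$. Hence
$$|\phi^{(j)}|\le2|J|^{k-1-j}\int_J|\phi^{(k)}|\quad\text{on }J,\qquad0\le j<k.$$
Let $\chi_J$ be a smooth step rising from $0$ to $1$ across $J$. For $U\supset J$ we claim that $\|\chi_J\phi\|_U\le C\|\phi\|_U$. Let $T$ be the Taylor polynomial of degree $k-1$ at a point of $J$. Then $\chi_J(\phi-T)$ is controlled by Lemma 0.1(c). By the last display and Lemma 0.1(d),(a),
$$\|\chi_JT\|_U\le C|J|^{-1/2}\int_J|\phi^{(k)}|\le C\|\phi\|_U.$$

Now let $2k<i\le n-2k$. Let $J^-$ and $J^+$ be the hulls of the $k$ triples just before and just after $3Q_i$. In the next $k$ triples on each side choose a zero of $\phi^{(k-1)}$, and let $U_i$ be the interval between these two zeros. Then $\int_{U_i}\phi^{(k)}=0$.

The function $\phi_i=(\chi_{J^-}-\chi_{J^+})\phi$ is supported in $U_i$, lies between $0$ and $\phi$, and equals $\phi$ on $\bar Q_i$. By Lemma 0.1(a),(b), $\|\phi_i\|\le C[\phi]_{U_i}$. Looseness, applied to $\phi_i$, gives
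$$g(Q_i)\max_{\bar Q_i}\phi\le C\Big(\int_{U_i}\phi\,dg+[\phi]_{U_i}\Big).$$
The $U_i$ overlap at most $4k+1$ times. For the at most $4k$ other indices, apply looseness to $\phi$ itself. This proves (9).

**Step 3: smoothing.** Let $\omega_Q$ be the rescaling to $Q$ of a fixed smooth probability density supported in $(0,1)$. For $g\in\mathcal B$ put $S(g)=c\sum_{Q\in\mathcal Q_g}g(Q)\omega_Q$. By (9), for a small enough $c=c(k,m)$,
$$\langle S(g),\zeta\rangle\le\langle g_0,\zeta\rangle+\|\zeta\|\qquad(\zeta\in\mathcal D_+).$$
Therefore $\phi\mapsto\inf_{\zeta\in\mathcal D_+}\{\|\phi+\zeta\|+\langle g_0-S(g),\zeta\rangle\}$ is finite and sublinear. By the Hahn–Banach theorem it dominates a linear functional $\Lambda$. Then $|\Lambda\phi|\le\|\phi\|$, and $g_0+\Lambda-S(g)$ is non-negative on $\mathcal D_+$. So $g_0+\Lambda$ is a measure in $\mathcal B$ that dominates $S(g)$.

Starting from $g_0$, choose in this way $g_{i+1}\in\mathcal B$ with $g_{i+1}\ge S_{i+1}:=S(g_i)$. Put $S_0=0$, $\nu_i=g_i-S_i$ and $\mathcal Q_i=\mathcal Q_{g_i}$. The measure $\sum_{i\ge0}2^{-i-1}g_i$ belongs to $\mathcal B$ and equals
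$$\sum_{i\ge0}2^{-i-1}\sum_{Q\in\mathcal Q_i}\mu_{i,Q},\qquad\mu_{i,Q}=\nu_i|_Q+\tfrac c2g_i(Q)\omega_Q.$$

Let $\Phi_t$ be a smooth non-negative approximate identity supported in $[-t,t]$. Replace $\mu_{i,Q}$ by
$$a_{i,Q}=(\nu_i|_Q)*\Phi_{\vartheta|Q|}+\tfrac c2g_i(Q)\,\omega_Q\,(1+R),$$
where the polynomial $R$ of degree $\le k$ restores the moments of order $\le k$. Mollification changes the integral of a polynomial $\pi$ of degree $\le k$ by at most $C\vartheta g_i(Q)\max_Q|\pi|$. Solving the Gram system for $\omega_Q$ gives $|R|\le C\vartheta/c$ on $Q$, which is at most $1$ for a fixed small $\vartheta$. Thus
$$a_{i,Q}\ge0,\qquad\operatorname{supp}a_{i,Q}\subset3Q,\qquad|a_{i,Q}^{(j)}|\le C_j\,g_i(Q)|Q|^{-1-j}.\tag{10}$$

Put $\bar g=\sum_i2^{-i-1}\sum_Qa_{i,Q}$. It is $C^\infty$ on $(0,1)$, by (10) and the uniform lower bound on $h_g$. The equality of moments, Lemma 0.1(b) and lightness give $|\langle a_{i,Q}-\mu_{i,Q},\phi\rangle|\le C[\phi]_{3Q}$. Summing, we see that (7) also holds for $g=\bar g$.

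**Step 4: definition of $f^+$ and proof of (1).** Let $\{I\}$ be the finite partition given by Lemma 0.3 for $\varrho$, and put $\delta_I=|I|^{-k-1/2}$. Take non-negative bumps $\chi_I$, supported in $\frac32I$ and bounded below on $I$ by a fixed constant, that sum to $1$ on $[0,1]$. Call the first and last intervals *extreme*. For all the others, $2I\subset[0,1]$.

By the definition of $\varrho$, some member of $\mathcal F$ is within $|I|^{-1/2}$, on $9I\cap[0,1]$, of a polynomial of degree $<m$ whose $k$-th derivative $P_I$ is non-negative there. By (7) and Lemma 0.1(a),
$$|\langle g-P_I,\phi\rangle|\le C\|\phi\|\qquad(g\in\mathcal B\cup\{\bar g\},\ \phi\in\mathcal D,\ \operatorname{supp}\phi\subset9I).\tag{11}$$
Testing with bumps shows that $|P_I-P_{I'}|\le C\delta_I$ on $9I$ when $I,I'$ are adjacent.

Call a non-extreme $I$ *high* if $\max_IP_I>K'\delta_I$, and *low* otherwise. For high $I$, choose $R_I$ of degree $\le k$ so that $\chi_IP_I(1+R_I)$ and $\chi_I\bar g$ have the same moments of order $\le k$. By (11) and the Gram system for $\chi_IP_I$,
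$$\max_IP_I\cdot\max_{2I}|R_I|\le C\delta_I.$$
Fix $K'$ so large that this implies $|R_I|\le1$ on $2I$. Define
$$g^+=\sum_{I\text{ extreme}}\chi_IP_I+\sum_{I\text{ high}}\chi_IP_I(1+R_I)+\sum_{I\text{ low}}\chi_I\bar g.$$
This function is non-negative and $C^\infty$ on $[0,1]$.

We estimate $\langle g^+-\bar g,\phi\rangle$ for $\phi\in\mathcal D$. An extreme interval contributes at most $C\|\chi_I\phi\|\le C\|\phi\|$, by (11) and Lemma 0.1(c) at the endpoint. For a high interval we may replace $\phi$ by the function $\phi-\pi$ of Lemma 0.1(b) on $2I$. Its contribution is then
$$\langle P_I-\bar g,\chi_I(\phi-\pi)\rangle+\int\chi_IP_IR_I(\phi-\pi),$$
and each term is at most $C[\phi]_{2I}$ in modulus. Hence $|\langle g^+-g_0,\phi\rangle|\le C\|\phi\|$. By Lemma 0.2, some $k$-fold primitive $f^+$ of $g^+$ satisfies (1).

**Step 5: proof of (2).** The function $\Omega(x,t)$ is non-decreasing in $t$, and $t^{-m}\Omega(x,t)$ is non-increasing. Also $\Omega(y,t)\le2^m\Omega(x,t)$ when $|x-y|\le t$, and
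$$\varrho(x)^{-1/2}\le C\,\Omega(x,\varrho(x)).\tag{12}$$
For $\varrho(x)\ge\frac12$, (12) comes from the term $t^m$. Otherwise it comes from $b(x,2\varrho(x))\ge(2\varrho(x))^{-1/2}$.

*Suppose first that $t\le c_0\varrho$, where $\varrho=\varrho(x)$.* Let $J=[x-t,x+t]\cap[0,1]$ and let $I_0$ contain $x$. For an integrable function $v$ put
$$D(v)=t^{k-1}\inf_{\deg P<m-k}\int_J|v-P|.$$
Then $D$ is a seminorm, $E(f^+;x,t)\le CD(g^+)$, and $D(v)\le Ct^m\max_J|v^{(m-k)}|$ for smooth $v$.

If $\frac32I$ meets $J$, then $\varrho\le24|I|$ and $I$ is $I_0$ or a neighbour of it. On $J$ we can therefore write
$$g^+=P_{I_0}+v+\sum_{I\text{ low}}\chi_I\bar g,$$
where $v$ is a sum of at most three terms, each $\chi_I$ times a polynomial of size $O(\delta_{I_0})$. By (12), $D(v)\le Ct^m\varrho^{-m-1/2}\le C\Omega(x,t)$.

Now fix $i$ and a low $I$ such that $\frac32I$ meets $J$. Put $h=h_{g_i}(x)$, $r=2\max\{t,h\}$ and $J_r=[x-r,x+r]$. By Lemma 0.3, every $Q\in\mathcal Q_i$ whose triple meets $J$ lies in $J_r$. We claim
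$$D\Big(\chi_I\sum_{Q\in\mathcal Q_i}a_{i,Q}\Big)\le C(t/r)^m\,r^{k-1}g_i(J_r).\tag{13}$$
If $t\ge h/2$, take $P=0$ and use (10). If $t<h/2$, all these $Q$ have length comparable to $h$. Since $h\le C|I|$, (10) bounds the derivative of order $m-k$ by $Cg_i(J_r)h^{k-m-1}$. This proves (13).

The choice of $c_0$ ensures that $AJ_r\subset\frac74I$. Since $I$ is low, (11) gives $g_i(\frac74I)\le C|I|^{1/2-k}$. So there is a constant $c_1\le c_0$ such that $J_r$ is light whenever $r\le c_1\varrho$. In that case $J_r$ is not loose, because $h<r\le c_0\varrho$, and (8) gives
$$r^{k-1}g_i(J_r)\le C\Omega(x,r).$$
If $r>c_1\varrho$, the same bound follows from the bound on $g_i(\frac74I)$ and (12). Thus (13) is at most $C\Omega(x,t)$. Summing with the weights $2^{-i-1}$ proves (2) for these $t$.

*Suppose now that $t>c_0\varrho(x)$.* Let $f\in\mathcal F$ and $|y-x|\le t$. Then $t_y=c_0\varrho(y)\le2t$. Apply (B) to $f^+-f$ at $(y,t_y)$, and use (1), (12) and the case just proved. This gives
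$$|f^+(y)-f(y)|\le C\big(\Omega(x,t)+E^+(f;x,3t)\big).$$
So $E(f^+;x,t)$ obeys the same bound. Taking the infimum over $f$ gives (2).

**Step 6: proof of (3).** For $f\in\mathcal F$, (2) gives
$$E(f^+;x,2^{-j})\le C2^{-jm}+C\max_{0\le i\le j}2^{-(j-i)m}E^+(f;x,2^{-i}).$$
By (1) and (B), $\|f^+\|_\infty\le C(\|f\|_\infty+1)$. Since $s<m$, the discrete Hardy inequality, (A) and Lemma 2.1 give $\|f^+\|_W\le C_W(\|f\|_W+1)$. Finally $1<\|f\|_\infty\le C_W\|f\|_W$. □

*Proof of Lemma 2.2.* Let $u$ be the function constructed in Theorem 2.1, and suppose $t=-u(0)>0$. Fix $f\in\mathcal F$ and an admissible $W=B^s_{pq}$. Put $L=\|f\|_W$, $\alpha=s-1/p$ and $h=(\varepsilon/t)^2$. As $u\ne0$, the construction gives $\varepsilon\le CL$.

If $u(1)<0$, take $f^+=0$, since $0\le f\le f-u$. If $h\ge1$, take $f^+=u+t$. Otherwise fix a smooth non-increasing $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $a$ be the least number in $[h,1]$ with $V=\int_0^1\chi(y/a)u'(y)\,dy\ge t$. Put
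$$\lambda=t/V,\qquad w(x)=\lambda\int_x^1\chi(y/a)u'(y)\,dy,\qquad f^+=u+w.$$
Then $f^+$ is non-decreasing and $f^+(0)=0$. The function $w$ is non-negative, non-increasing and supported in $[0,2a]$.

If $a=h$, then $\|w\|_*\le t\sqrt{2h}=\sqrt2\,\varepsilon$. If $a>h$, then $\lambda=1$ and $w=-u\le f-u$ on $[0,a]$. Since $w$ is non-increasing, again $\|w\|_*\le C\varepsilon$. This proves (1).

Rescale $U=[0,3a]\cap[0,1]$ to unit length. Integration by parts shows that $u\mapsto w/\lambda$ is then bounded on $W$, uniformly in $a$, and it annihilates constants. Scaling back with (A) gives
$$\|w\|_W\le C\lambda\big(L+a^{-\alpha}\operatorname{osc}_Uu\big).$$
Since $E(u;U)\le CLa^\alpha$, equivalence of norms gives $\operatorname{osc}_Uu\le C(u(a)-u(0)+La^\alpha)$. Also $\lambda(u(a)-u(0))\le t$. Hence $\|w\|_W\le C(L+th^{-\alpha})$.

By (B), $t\le|u(0)-f(0)|\le C(Lr^\alpha+\varepsilon r^{-1/2})$ for all $r\le1$. Taking $r=\min\{4C^2h,1\}$ gives $th^{-\alpha}\le C'L$. □

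*Proof of Theorem 3.1.* Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ and put $s=2k+2$.

**Parameters.** For a small $\rho\in(0,1/(d+1))$ put
$$D=2s+d+\rho(d+1),\qquad\ell=N^{-1/D},\qquad w=\ell^{1+\rho},\qquad\eta=\ell^{s-1},\qquad\delta=N^{-1/2}\ell^{-(d-1)/2},$$
$$\zeta=\delta\ell^{k-1}/\eta,\qquad\Lambda=\eta\ell^{-k}/\zeta,\qquad s_1=\frac{s+\rho+(d+\rho(d-1))/p}{1+\rho}.$$
Then $\delta\le\ell^s$, $\zeta/w\to0$, $\Lambda\to0$ and $\Lambda\zeta^2=\delta/\ell$. Also $s_1\le s+d/p$, with equality in the limit $\rho\to0$.

We have $\theta_2/2=(s-1)/(2s+d)>(s-1)/D$, and
$$1-\theta_1=\max\Big\{\frac{2(d-1)/p_1+d}{2s_1+d},\ \frac{d-2/p_1}{2s_1-2d/p+d}\Big\}.$$
At $\rho=0$, the second entry is less than $(d-1)/D$ for every $p_1<2$. The first is less than $(d-1)/D$ for $p_1$ near $2$, precisely because $p<2(d-1)/(2s+d)$. Fix such a $p_1$, and then a small $\rho>0$, so that $1-\theta_1<(d-1)/D$, $s_1>d/p$ and the pair is not critical. Then for some $\gamma>0$,
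$$N^\gamma\varepsilon_N^{\theta_1}=o(\delta),\qquad N^\gamma\varepsilon_N^{\theta_2}=o(\eta).\tag{14}$$

**Part (a).** Soft-threshold at a large multiple of $\varepsilon_N$ on the levels with $2^{jd}\le N$, and discard the other levels. With probability tending to one, every coefficient is shrunk in modulus and has error $O(\varepsilon_N)$. Lemma 0.4 applies.

**Two functions.** Let $\varphi$ be a smooth radial cut-off with $0\le\varphi\le1$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Let $S^{(k)}=\varphi(\cdot/2)$, with $S=0$ on $(-\infty,-4]$. For a large constant $B$ put
$$F=\frac1{k!}\Big(\sum_jx_j^k+\Lambda|x|^2y^k\Big),\qquad v=\frac{\eta x_1}{k!}\,(y/\ell)^k\varphi(x/\ell)\varphi(y/\ell),$$
$$f_1=F+v-\varphi(x/w)v,\qquad f_2=F+v+B\delta\ell^{k-1}\varphi(x/\ell)S(y/\ell).$$
The function $F+v$ violates the constraint near the origin. In $f_1$ this is repaired locally, and in $f_2$ by a long, low ridge.

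All derivatives of $f_i-\sum_jx_j^k/k!$ of order $k$ in $x$ are $o(1)$, so $\partial_{x_j}^kf_i\ge0$. Next, $|\partial_y^kv|\le C\Lambda\zeta|x|$. This is $o(\Lambda|x|^2)$ for $|x|\ge w$, and it is always at most $\frac12\Lambda|x|^2+C'\delta/\ell$. The ridge adds $B\delta/\ell$ to $\partial_y^kf_2$ on $G=\{|x|\le\ell,\ |y|\le2\ell\}$. Hence $\partial_y^kf_i\ge\frac12\Lambda|x|^2$ everywhere, and $\partial_y^kf_2\ge\delta/\ell$ on $G$.

Let $k=2$. Then $D_x^2f_i=\mathrm{Id}+o(1)$ and $|\nabla_x\partial_yF|^2=o(\Lambda|x|^2)$. The remaining mixed derivatives have square $O(\eta^2/\ell^2)=o(\delta/\ell)$, and they vanish except where $\partial_y^2f_i\ge\delta/(2\ell)$. So both functions are convex.

Derivatives of $f_2$ up to order $s$ are bounded, so $\|f_2\|_{W_2}\le C$. A smooth bump of height $a$ and scale $t$, supported in a box of volume $V$ with sides at least $t$, has $W_1$-norm at most $Cat^{-s_1}V^{1/p}$. This bounds the norm of $v$ by $C\ell^{s-s_1+d/p}\le C$. It bounds the norm of $\varphi(x/w)v$ by $C\eta w^{1-s_1}(w^{d-1}\ell)^{1/p}=C$. So $\|f_1\|_{W_1}\le C$. Finally,
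$$\|f_1-f_2\|_2^2\le C(\eta^2w^{d+1}\ell+\delta^2\ell^{d-1})\le C/N.\tag{15}$$

**Separation.** We show that, for small $c$, no function $u$ that is $k$-monotone in $y$ satisfies both $\|u-f_1\|_{X_1}\le c\delta$ and $\|u-f_2\|_{X_2}\le c\eta$.

Such a $u$ is Lipschitz. Since $f_1(0,y)=0$, the trace theorem (C) gives $\|u(0,\cdot)\|_1\le Cc\delta$. Testing with a fixed bump, the non-negative measure $\partial_y^ku(0,\cdot)$ has mass at most $Cc\delta$ on $[0,\frac12]$.

Let $\Delta u(x)$ be the $k$-th forward difference in $y$, at $y=0$, with step $\ell/k$. Then $\Delta u(0)\le Cc\delta\ell^{k-1}$. For $|x|\le\ell$, the second assumption gives
$$\Delta u(x)-\Delta u(0)\le\Delta f_2(x)-\Delta f_2(0)+Cc\eta|x|=k^{-k}\big(\Lambda\ell^k|x|^2+\eta x_1\big)+Cc\eta|x|.$$
Take $x=(-\zeta/2,0,\dots,0)$ and use $\Lambda\ell^k\zeta^2=\eta\zeta=\delta\ell^{k-1}$. We obtain $\Delta u(x)\le(Cc-k^{-k}/4)\delta\ell^{k-1}$. For small $c$ this is negative, which contradicts $k$-monotonicity.

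**Part (b).** Multiply $f_1,f_2$ by one small constant, so that they lie in the unit balls and, by (15), their laws have total variation distance at most $\frac13$. By (14) and the separation, the events $\{\|\hat f-f_i\|_{X_i}\le N^\gamma\varepsilon_N^{\theta_i}\}$, $i=1,2$, are disjoint for large $N$. By Le Cam's two-point argument, the two error probabilities sum to at least $\frac23$. □

### 4.3 Proofs of corollaries

*Proof of Corollary 3.1.* Let $\hat f$ be equal, on $((i-1)/N,i/N]$, to $y_i$ rounded to a multiple of $N^{-1/2}$. Put $\mathcal F=\{u\in\mathcal C_k:\|u-\hat f\|_*\le5\varepsilon_N\}$. Let $\hat f^+$ be given by Theorem 2.1 with $\varepsilon=10\varepsilon_N$, or $0$ if $\mathcal F$ is empty. It is measurable because $\hat f$ takes countably many values.

With probability at least $1-2/N$, every sum of $n$ consecutive errors is at most $\sqrt{6n\log N}$ in modulus. Splitting an interval into whole cells and two partial cells shows that the noise contributes at most $\sqrt{18}\,\varepsilon_N$ to $\|\hat f-f\|_*$. A $k$-monotone function has at most $k$ monotone pieces, so discretization and rounding contribute at most $(2k\|f\|_\infty+1)N^{-1/2}$. Hence $f\in\mathcal F$ for $N\ge N_0$.

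Now (a) is (3). By (1) and integration by parts, the wavelet coefficients of $\hat f^+-f$ are $O(\varepsilon_N)$. So (b) follows from (a) and Lemma 0.4. □

*Proof of Corollary 3.2.* Let $\hat f$ be the histogram with $\lfloor N/\log N\rfloor$ equal cells. Bernstein's inequality for unions of consecutive cells gives $\|\hat f-f\|_*\le C_B\varepsilon_N$ with probability at least $1-2/N$. Apply Lemma 2.2 to the non-negative members of $\mathcal C_1$ within this distance of $\hat f$.

On that event the result has integral $1+O(\varepsilon_N)$. Dividing by the integral preserves (1) and (3), up to constants depending on $B$. Where this procedure is undefined, use the uniform density. Conclude as before. □

## 5 Remarks

Dimension one is used in two places: the division by zeros in Step 1 and Rolle's theorem in Step 2. The division is related to the Markov–Stieltjes inequalities of moment theory. Moment theory was applied to $k$-monotone approximation in [Kopotun *et al.* (2003)]. The mollification in Step 3 is that of [Dechevsky *et al.* (1999)], supplemented by a correction of moments.

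Theorem 2.1 is an existence result. Given $b$, conditions (1) and (2) are convex in $f^+$, but we do not claim an efficient algorithm. The risk bounds hold in probability, as in [Donoho *et al.* (1995)], and they carry the logarithmic factors of universal thresholding.

Apart from Lemma 2.2, we do not treat simultaneous constraints on several derivatives. We also do not know whether the obstruction of Theorem 3.1 occurs for $p\ge1$ in low dimensions.

## Appendix 0. Preliminaries and notation

Constants $c,C$ may change from line to line. In the proof of Theorem 2.1 they depend only on $k,m$, and in Step 6 also on $W$. The interval $aJ$ is the concentric dilate of $J$. A *bump* of scale $r$ is a smooth function with $j$-th derivative $O(r^{-j})$. *Equivalence of norms* refers to polynomials of bounded degree, after rescaling. We write $E(f;J)$ and $E^+(f;J)$ for the errors on an interval $J$. Put $\mathcal D=C_c^\infty(0,1)$, and let $\mathcal D_+$ be the set of its non-negative elements. A function is *flat* at $z$ if its derivatives of order $<k$ vanish there.

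We use three standard facts.

**(A)** Let $W=B^s_{pq}$ with $s>1/p$, or $W=F^s_{pq}$ with $p<\infty$ and $s>\max\{1/p,1/q\}$. Put $Y=\ell_q(L_p)$ or $Y=L_p(\ell_q)$, respectively. For any integer $n>s$,
$$\|f\|_W\asymp\|f\|_\infty+\|(2^{js}E_n(f;\cdot,2^{-j}))_{j\ge0}\|_Y$$
[Triebel (1992), Sections 3.5 and 5.2].

**(B)** For continuous $u$ and $0<t\le1$, $|u(x)|\le C(E(u;x,t)+t^{-1/2}\|u\|_*)$. This is equivalence of norms, applied to the best approximant.

**(C)** For $1\le p_1<\infty$, restriction to a line maps $B^{(d-1)/p_1}_{p_11}(\mathbb R^d)$ boundedly into $L_{p_1}(\mathbb R)$ [Triebel (1992), Section 4.4].

For a compact interval $U\subset[0,1]$ and $\phi\in C^\infty(U)$ put
$$[\phi]_U=\iint_{U^2}\frac{|\phi^{(k)}(x)-\phi^{(k)}(y)|}{|x-y|^{3/2}}\,dx\,dy,\qquad\|\phi\|_U=[\phi]_U+|U|^{-1/2}\int_U|\phi^{(k)}|,$$
and $\|\phi\|=\|\phi\|_{[0,1]}$. If the intervals $U_i$ have bounded overlap, then $\sum_i[\phi]_{U_i}\le C\|\phi\|$.

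**Lemma 0.1.** *Let $z\in U$ and let $J\subset U$ be an interval.*

*(a) $\int_U|\phi^{(k)}(x)||x-z|^{-1/2}dx\le C\|\phi\|_U$. Hence $\int_J|\phi^{(k)}|\le C|J|^{1/2}\|\phi\|_U$, and $\|\phi\|\le C\|\phi\|_U$ if $\phi\in\mathcal D$ is supported in $U$.*

*(b) If $\int_U\phi^{(k)}=0$, then $\|\phi\|_U\le2[\phi]_U$. For any $\phi$ there is a polynomial $\pi$ of degree $\le k$ such that $\phi-\pi$ is flat at $z$, $\|\phi-\pi\|_U\le2[\phi]_U$, and $|\phi-\pi|\le|U|^{k-1/2}[\phi]_U$ on $U$.*

*(c) If $\phi$ is flat at $z$ and $\kappa$ is smooth with $|\kappa^{(j)}(x)|\le C|x-z|^{-j}$ for $0\le j\le k+1$, then $\|\kappa\phi\|_U\le C'\|\phi\|_U$.*

*(d) If $\phi^{(k)}$ vanishes outside $J$ and $|\phi^{(k)}|+|J||\phi^{(k+1)}|\le a$, then $\|\phi\|_U\le Ca|J|^{1/2}$.*

**Lemma 0.2.** *Let $u\in C[0,1]$. Then $|\int u\phi^{(k)}|\le C\|u\|_*\|\phi\|$ for $\phi\in\mathcal D$. Conversely, if $|\int u\phi^{(k)}|\le\|\phi\|$ on $\mathcal D$, then $\|u-\pi\|_*\le C$ for some polynomial $\pi$ of degree $<k$.*

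**Lemma 0.3** (Whitney decomposition). *Let $h:[0,1]\to[0,1]$ be $1$-Lipschitz and positive on $(0,1)$. The maximal half-open dyadic intervals $Q$ with $10|Q|\le\inf_Qh$ form a locally finite partition of $(0,1)$, which is finite if $h>0$ on $[0,1]$. We have $9|Q|\le h\le23|Q|$ on $3Q\cap[0,1]$, and adjacent intervals have lengths within a factor $2$. The partition splits into boundedly many subfamilies with disjoint triples $3Q$.*

**Lemma 0.4** (cf. [Donoho *et al.* (1995)]). *Fix a sufficiently regular orthonormal wavelet basis of a cube in $\mathbb R^d$. If all coefficients of $u$ are at most $\varepsilon$ in modulus and $\max\{\varepsilon,\|u\|_{B^s_{p\infty}}\}\le L$, then $\|u\|_{B^\sigma_{p_11}}\le CL^{1-\theta}\varepsilon^\theta$, with $\theta>0$ as in (4). For critical pairs there is an extra factor $\log(eL/\varepsilon)$.*
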